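\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Inj}{\operatorname{Inj}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Span}{\operatorname{span}}
\newcommand{\step}[1]{\medskip\noindent\textbf{Step #1}}

\title{On the Identifiability of Interaction Kernels from a Single Snapshot: Curvature, Crystals and the Rank of the Force Operator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many parameters of a radial interaction kernel can be identified from the exact positions and velocities of one configuration of $N$ particles on a closed Riemannian manifold. This number is the rank of a linear force operator. We consider configurations of bounded mesh ratio and kernels supported below the injectivity radius. We prove that the rank stays bounded as $N\to\infty$ if and only if the manifold is flat and the configurations lift to crystals with a bounded number of points per cell. Thus, if the curvature is nonzero at even one point, the rank tends to infinity uniformly over such configurations, with no assumption on how they were sampled. The proof rests on a characterization of crystals in every dimension: a Delone set in $\R^n$ is periodic if and only if its force operator has finite rank. The results are qualitative; they give no growth rate and no stability constant.
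\end{abstract}

\section{Introduction}

Models of opinion formation, swarming and synchronization often place their agents on a Riemannian manifold $\M$. The basic first-order model is
\begin{equation}\label{system}
\dot x_i=\frac1N\sum_{j=1}^N\phi(d(x_i,x_j))\,w(x_i,x_j),\qquad i=1,\dots,N,
\end{equation}
where $d$ is the geodesic distance, $w(x,y)=\exp_x^{-1}(y)$, and $\phi$ is the interaction kernel. For a fixed configuration $X=\{x_1,\dots,x_N\}$, the velocities depend linearly on the kernel. We write them as $A_X\phi$ and call $A_X$ the \emph{force operator}. Learning $\phi$ from positions and velocities \cite{LZTM19,MMQZ21} amounts to inverting the operators $A_X$ of the observed configurations.

Tang, Tuerkoen and Zhou \cite{TTZ23} proved that this inverse problem is well posed when the positions are i.i.d., or conditionally i.i.d., and have a density. They also observed that $A_X=0$ when $X$ is a regular simplex inscribed in a sphere. They left open the effect of singular distributions and the influence of the geometry of $\M$. The most singular distribution is a single deterministic snapshot. For such data, the rank of $A_X$ is the largest dimension of a linear hypothesis space on which the kernel is identifiable. This leads to two questions.
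\begin{itemize}
\item[] \textbf{Question 1.} Which configurations reveal only a bounded number of parameters of the kernel, however many particles they contain?
\item[] \textbf{Question 2.} On which manifolds do such configurations exist?
\end{itemize}
We answer both for quasi-uniform configurations, that is, those whose covering radius is at most a fixed multiple of their separation. Some condition of this kind is necessary; see Section~\ref{sec:examples}.

\paragraph{Related work and contribution}
The coercivity estimates of \cite{LZTM19,LLM21,TTZ23} average over random configurations and rely on the structure of their law. Learning from steady states, where the regression is degenerate, is studied in \cite{HMZ26}. Configurations with $A_X=0$ are called \emph{balanced} in discrete geometry. Leech \cite{Lee57} classified them on $\mathbb S^2$. Pierson and Wellman \cite{PW22} classified them in the plane under a minimal distance hypothesis. Cohn, Elkies, Kumar and Sch\"urmann \cite{CEKS10} showed that on spheres of high dimension they need not have any symmetry. We allow any finite rank, so our particles need not be in equilibrium.

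Local conditions that force a Delone set to be a crystal go back to Delone, Dolbilin, Shtogrin and Galiulin \cite{DDSG76}, who assume congruent neighborhoods. Dolbilin and Magazinov \cite{DM16} assume centrally symmetric ones. From these works we borrow the idea of propagating agreement outward from a finite cluster, although we assume neither congruence nor symmetry. We also use hulls, a standard tool in aperiodic order \cite{BG13}, and the usual blow-up and linearization scheme of regularity theory.

Our contributions are as follows.
\begin{itemize}
\item A Delone set in $\R^n$ has a force operator of finite rank if and only if it is periodic (Theorem~\ref{thm:euclid}). It suffices to bound the rank on kernels of a sufficiently large finite range. That range and the number of points per cell are controlled by the dimension, the Delone constants and the bound on the rank (Theorem~\ref{thm:local}).
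\item On a closed manifold, with kernels supported below the injectivity radius, a quasi-uniform sequence with $N\to\infty$ has bounded rank if and only if the manifold is flat and the lifted configurations are crystals with boundedly many points per cell (Theorem~\ref{thm:main}).
\item On a closed manifold that is not flat, a random hypothesis space of any fixed dimension is almost surely identifiable from one snapshot, once $N$ is large. This holds for every distribution, singular or not, on configurations with a given bound on the mesh ratio (Corollary~\ref{cor:generic}).
\end{itemize}

\section{Notation and Preliminaries}

\paragraph{Notation:}
We write $B(z,t)$ for a closed Euclidean ball, and $B_t=B(0,t)$. Lattices have full rank. A \emph{pair} $(x,y)$ consists of two distinct points, and $a$ denotes $y-x$. The gradient of a function of two points with respect to the first is $\nabla_1$.

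To avoid repeated passage to subsequences, we fix a nonprincipal ultrafilter on the indices $k$. Limits in $k$, the symbols $O$ and $o$ in $k$, and the phrase ``for almost all $k$'' refer to this ultrafilter. Such estimates are asserted for fixed points, without uniformity. We write $s_k\asymp t_k$ if each is $O$ of the other. For nonnegative sequences, either $s_k=O(t_k)$, or $s_k>0$ for almost all $k$ and $t_k=o(s_k)$.

\subsection{Preliminaries in Geometry}

Throughout, $\M$ is a smooth, closed, connected Riemannian manifold of dimension $n$, with injectivity radius $\Inj$. For $p\in\M$, identify $T_p\M$ isometrically with $\R^n$. The function $d^2(\exp_px,\exp_py)$ is smooth near the origin and has the standard expansion
\begin{equation}\label{taylor}
\begin{gathered}
d^2(\exp_px,\exp_py)=|x-y|^2+S(x,y)+O\big((|x|+|y|)^5\big),\\
S(x,y)=-\tfrac13\sec(x,y)\big(|x|^2|y|^2-(x\cdot y)^2\big).
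\end{gathered}
\end{equation}
Here $\sec(x,y)$ is the sectional curvature at $p$ of the plane spanned by $x,y$. The polynomial $S$ is quadratic in each argument, and
\begin{equation}\label{slideS}
S(x+sa,y+sa)=S(x,y)=S(x,a)\qquad(s\in\R).
\end{equation}

We use Bieberbach's theorem in the following form \cite[\S5.4]{Rat06}. A discrete group of Euclidean isometries has a subgroup of finite index that preserves an affine subspace and acts on it as a cocompact discrete group of translations. If the group is cocompact, this subspace is the whole space.

\subsection{Interactions on manifolds}

Let $X$ be a finite subset of $\M$ or a locally finite subset of $\R^n$. A \emph{shell} about $x\in X$ consists of the points of $X$ at one distance $r>0$ from $x$. For $r$ below the injectivity radius, the \emph{shell force} is the vector field on $X$ given by
\[
F^X_r(x)=\sum_{y\in X,\ d(x,y)=r}w(x,y).
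\]
Then $A_X\varphi=\frac1N\sum_r\varphi(r)F_r^X$; for infinite $X$ we omit the factor $1/N$. Define
\[
\rk_R(X)=\dim\Span\{F^X_r:0<r<R\}.
\]
This is the rank of $A_X$ on $C_c(0,R)$, since the range of $A_X$ and the displayed span have the same restrictions to each finite subset of $X$.

The \emph{separation} $h(X)$ of $X\subset\M$ is the least distance between two of its points. Its \emph{mesh ratio} is $\max_{z\in\M}d(z,X)/h(X)$. A subset of $\R^n$ is \emph{periodic}, or a \emph{crystal}, if it is a finite union of cosets of a lattice. Shell forces inherit the periods, so
\begin{equation}\label{easy}
\rk_\infty(\Lambda)\le nq\quad\text{if $\Lambda$ is a union of $q$ cosets of a lattice.}
\end{equation}

\subsection{Preliminaries on point sets}

A set $\Lambda\subset\R^n$ is \emph{$\sigma$-dense} if it meets every ball $B(z,\sigma)$. It is a \emph{Delone set} if it is $\sigma$-dense for some $\sigma$ and has positive separation. We normalize Delone sets to be $1$-separated.

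Uniformly separated sets $\Lambda_k$ \emph{converge} to $\Lambda$ if their counting measures converge vaguely. The $1$-separated, $\sigma$-dense sets form a compact space. The \emph{hull} of $\Lambda$ is the closure of its translates. Every hull contains a \emph{minimal} family, that is, a nonempty family which is the hull of each of its members. The hull of a crystal is minimal.

The following four lemmas are proved in the Appendix.

\begin{lemma}\label{lem:max}
Let $f$ map the vertices of a connected, locally finite graph into a Euclidean space. If the value at each vertex is the mean of the values at its neighbors, and $|f|$ attains its supremum, then $f$ is constant.
\end{lemma}

\begin{lemma}\label{lem:zariski}
For a Delone set $\Lambda$ and a degree $j$, there is $T$ such that no nonzero polynomial of degree at most $j$ vanishes on $\Lambda\cap B(z,T)$, for any $z$.
\end{lemma}

\begin{lemma}\label{lem:liouville}
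Let $\Lambda$ be a Delone set and $\psi\ge0$ a nonzero Schwartz function. Suppose that $f:\Lambda\to\R$ satisfies $|f(x)|\le C(1+|x|)^\beta$ with $\beta\ge0$, and that for each $x\in\Lambda$,
\[
\sum_{y\in\Lambda}\psi\Big(\frac{y-x}{s}\Big)(f(y)-f(x))=o(s^n)\qquad(s\to\infty).
\]
Then $f$ is the restriction of a polynomial of degree at most $\beta$.
\end{lemma}

\begin{lemma}\label{lem:nearest}
Let $\Lambda$ be a Delone set with minimal hull.
\begin{enumerate}
\item[(a)] Let $\nu$ be a unit vector and $\emptyset\ne D\subset\Lambda\cap\{y:y\cdot\nu\le0\}$. There are points $x\in\Lambda$ with arbitrarily large $x\cdot\nu$ that have a unique nearest point in $D$ and satisfy $\dist(x,D)<2x\cdot\nu$.
\item[(b)] For each $r_*\ge0$ there is $t$ such that, for every nonempty $D\subset\Lambda\setminus B_t$, some $x\in\Lambda$ with $\dist(x,D)>r_*$ has a unique nearest point in $D$.
\end{enumerate}
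\end{lemma}

\section{On the Rank of $A$ in Euclidean Space}

\begin{theorem}\label{thm:euclid}
A Delone set $\Lambda_0\subset\R^n$ is periodic if and only if $\rk_\infty(\Lambda_0)<\infty$.
\end{theorem}

One direction is \eqref{easy}. For the other, let $\Lambda_0$ be $\sigma$-dense and of finite rank. We show that nearby members of a minimal family in its hull differ by affine maps, and then that these maps produce a lattice of translations.

Choose a basis $F_{r_1},\dots,F_{r_m}$ of the span of the shell forces of $\Lambda_0$, and write
\begin{equation}\label{law}
F_r=\sum_{j=1}^mc_j(r)F_{r_j}\qquad(r>0).
\end{equation}
Put $\mathcal R=\{r:F^{\Lambda_0}_r\ne0\}$ and $r_*=\max\{0,r_1,\dots,r_m\}$. The coefficients $c_j$ vanish outside $\mathcal R$.

\begin{lemma}\label{lem:law}
The set $\mathcal R$ is finite in every bounded interval. Every set in the hull of $\Lambda_0$ satisfies \eqref{law} with the same coefficients. The series $b_j(s)=\sum_rc_j(r)e^{-r^2/s^2}$ converge absolutely and are $O(s^{n-1})$ as $s\to\infty$.
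\end{lemma}

\begin{proof}
Restriction to some finite $P\subset\Lambda_0$ is injective on the span of the $F_r$. Hence every $r\in\mathcal R$ is the radius of a shell about a point of $P$, and $|c_j(r)|\le C\max_P|F_r|$. This gives the first assertion and absolute convergence.

Suppose that translates $\Lambda_k$ of $\Lambda_0$ converge to $\Lambda$, and that $x_k\in\Lambda_k$ tends to $x$. Then $F^\Lambda_r(x)$ is the limit of the sum of the $F_{r'}^{\Lambda_k}(x_k)$ over $r'$ in a small fixed interval about $r$. Only $r'=r$ can contribute, so \eqref{law} passes to the limit.

By antisymmetry, $\sum_{x\in\Lambda_0\cap B_t}F_r(x)=O(t^{n-1})$. Thus each field in the span is bounded and has mean zero, and no nonzero one is the restriction of an affine field. On a sufficiently large finite set, the $F_{r_j}$ are therefore independent modulo affine fields. The function
\[
z\mapsto\sum_{y\in\Lambda_0}e^{-|y-z|^2/s^2}(y-z)
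\]
has second derivatives $O(s^{n-1})$ and equals $\sum_jb_j(s)F_{r_j}$ on $\Lambda_0$. Taylor's formula gives $b_j(s)=O(s^{n-1})$.
\end{proof}

\subsection{Affine rigidity}

Fix a minimal family $\mathcal X$ in the hull of $\Lambda_0$.

\begin{proposition}\label{prop:rigid}
Let $\Lambda_k$ belong to the hull of $\Lambda_0$ and converge to $\Lambda\in\mathcal X$. Then $\Lambda_k=\alpha_k(\Lambda)$ for almost all $k$, where the $\alpha_k$ are affine maps tending to the identity.
\end{proposition}

\begin{proof}
For $x\in\Lambda$, let $f_k(x)$ be a nearest point of $\Lambda_k$. Then $f_k(x)\to x$.

\step{1: the equations.}
Put $y,y'\in\Lambda\setminus\{x\}$ in the same \emph{class at $x$} if $|f_k(y)-f_k(x)|=|f_k(y')-f_k(x)|$ for almost all $k$. A class $Y$ lies on a sphere about $x$, of some radius $r$. For almost all $k$, the set $f_k(Y)$ is a whole shell of $\Lambda_k$ about $f_k(x)$.

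Call $Y$ \emph{pinned} if $r\in\mathcal R$ and that shell has radius exactly $r$ for almost all $k$. Otherwise call it \emph{free}; the radius of the shell is then outside $\mathcal R$ for almost all $k$. Let $Y(x,r)$ be the pinned class of radius $r$ at $x$, or the empty set if there is none.

For $f:\Lambda\to\R^n$, put $\Sigma_f(x,Y)=\sum_{y\in Y}(f(y)-f(x))$. Consider the linear equations
\begin{equation}\label{linear}
\Sigma_f(x,Y)=0\quad(Y\text{ free}),\qquad
\Sigma_f(x,Y(x,r))=\sum_jc_j(r)\Sigma_f(x,Y(x,r_j))\quad(r\in\mathcal R),
\end{equation}
and the quadratic equations
\begin{equation}\label{quadratic}
|f(y)-f(x)|^2\ \text{is constant on each class at $x$, and equals $r^2$ on $Y(x,r)$.}
\end{equation}
Each individual equation holds for $f_k$ for almost all $k$. In the limit, the identity map satisfies them all. In particular, a free class at $x$ has centroid $x$.

\step{2: global solutions.}
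Let $V$ be the real vector space generated by symbols $f(x)$, $x\in\Lambda$, subject to \eqref{linear}. Take $t$ from Lemma~\ref{lem:nearest}(b). Let $D$ be the set of points whose symbols are not spanned by those of $\Lambda\cap B_t$.

If $D\ne\emptyset$, some $x$ has a unique nearest point $y\in D$, at distance greater than $r_*$. The equation for the class of $y$ at $x$ then expresses $f(y)$ through points outside $D$, a contradiction. Hence $V$ is finite dimensional.

Choose a finite $P\subset\Lambda$ whose symbols form a basis. Solutions of \eqref{linear} are parametrized by their values on $P$. Let $\alpha_k$ be the solution equal to $f_k$ on $P$. The expression of a given symbol in the basis follows from finitely many equations. So, for each $x$, we have $\alpha_k(x)=f_k(x)$ for almost all $k$.

Each equation in \eqref{quadratic} is a polynomial equation of degree at most two in the values on $P$, so finitely many of them span the rest. Thus, for almost all $k$, the map $\alpha_k$ satisfies all of \eqref{linear} and \eqref{quadratic}.

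\step{3: every solution is affine.}
Let $f$ satisfy both systems, and put $\|f\|_t=\max_{\Lambda\cap B_t}|f|$. Given $y\in\Lambda\cap B_t$, choose $x\in\Lambda\cap B(y/10,\sigma)$; we may assume $x\ne y$.

If the class of $y$ at $x$ is pinned, then $|f(y)|\le|f(x)|+|y-x|$. If it is free, it contains a point $y'$ with $(y'-x)\cdot x\le0$, because its centroid is $x$. Then
\[
|y'|^2\le|x|^2+|y-x|^2,\qquad |f(y)|\le2|f(x)|+|f(y')|.
\]
Since $\sqrt{0.1^2+0.9^2}<0.91$, for large $t$ we obtain
\[
\|f\|_t\le2\|f\|_{0.11t}+\|f\|_{0.91t}+t.
\]
As $2(0.11)^{3/2}+(0.91)^{3/2}<0.95$, induction gives $\|f\|_t=O(t^{3/2})$.

Summing \eqref{linear} over the classes at $x$ with Gaussian weights gives
\[
\sum_ye^{-|y-x|^2/s^2}(f(y)-f(x))=\sum_jb_j(s)\Sigma_f(x,Y(x,r_j))=O(s^{n-1}).
\]
By Lemma~\ref{lem:liouville}, $f$ is affine. Hence the $\alpha_k$ are affine, and they tend to the identity.

\step{4: continuation.}
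Each shell of $\alpha_k(\Lambda)$ is a union of images of classes. By \eqref{linear} and \eqref{quadratic}, this set satisfies \eqref{law}. It agrees with $\Lambda_k$ on every fixed ball for almost all $k$.

Suppose that the two sets differ for almost all $k$. Let $y_k$ be a point of their symmetric difference nearest to the origin, so that $|y_k|\to\infty$. Put $\nu=-\lim y_k/|y_k|$ and
\[
D_k=(\alpha_k(\Lambda)\setminus\Lambda_k)-y_k,\qquad D'_k=(\Lambda_k\setminus\alpha_k(\Lambda))-y_k.
\]
The sets $\alpha_k(\Lambda)-y_k$ converge to some $\Lambda'\in\mathcal X$. The limits of $D_k$ and $D_k'$ lie in $\{y\cdot\nu\le0\}$. Let $D\subset\Lambda'$ be the limit of $D_k$.

Take $x\in\Lambda'$ with $x\cdot\nu>r_*$, and $x_k\in\alpha_k(\Lambda)-y_k$ tending to $x$. The two translated configurations agree on $B(x_k,r_*)$. So \eqref{law} gives, for every $r$,
\begin{equation}\label{compare}
\sum_{y\in D_k,\ |y-x_k|=r}(y-x_k)=\sum_{y\in D_k',\ |y-x_k|=r}(y-x_k).
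\end{equation}
For bounded $r$, every term has $\nu$-component at most $-x\cdot\nu+o(1)$. Since $0\in D_k\cup D_k'$, the choice $r=|x_k|$ makes one sum nonempty, and hence both. Thus $D\ne\emptyset$.

Now choose $x$ by Lemma~\ref{lem:nearest}(a), and take $r=\dist(x_k,D_k)$. The left side of \eqref{compare} is a single vector of length $r$. Every term on the right has $\nu$-component less than $-r/2$. So there is exactly one term on the right, and it equals the term on the left. This contradicts $D_k\cap D_k'=\emptyset$.
\end{proof}

\subsection{From affine maps to translations}

\begin{proof}[Proof of Theorem~\ref{thm:euclid}]
Take $\Lambda\in\mathcal X$ with $0\in\Lambda$. It is a limit of translates of $\Lambda_0$, so Proposition~\ref{prop:rigid} makes $\Lambda_0$ an affine image of $\Lambda$. It suffices to prove that $\Lambda$ is periodic.

Let $\Gamma$ be the group of affine maps preserving $\Lambda$. Let $G\subset GL_n(\R)$ be the closure of the group of their linear parts, and $G^0$ its identity component. Let $\Gamma_0\subset\Gamma$ consist of the maps with linear part in $G^0$. For $M\in G$, the set $M\Lambda$ is a limit of translates of $\Lambda$, and so belongs to $\mathcal X$.

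\step{1: finitely many orbits.}
Choose a neighborhood $U$ of $I$ such that $U\cap G\subset G^0$ and $\|M^{\pm1}\|\le2$ on $U$. We claim that there is a finite $P\subset\Lambda$ such that every point of $\Lambda$ is the image of a point of $P$ under an element of $\Gamma_0$ with linear part in $U$.

Otherwise there is a sequence $x_k\in\Lambda$, no member of which is such an image of an earlier member. Let $\Lambda'=\lim(\Lambda-x_k)$. Proposition~\ref{prop:rigid} gives $\Lambda-x_k=\alpha_k(\Lambda')$ with $\alpha_k\to\mathrm{id}$. By separation, $\alpha_k(0)=0$ for almost all $k$. For suitable $k<l$, the map $z\mapsto x_l+\alpha_l\alpha_k^{-1}(z-x_k)$ gives a contradiction.

If $G^0\subset O(n)$, then $\Gamma_0$ is a discrete cocompact group of isometries, and Bieberbach's theorem finishes the proof. We therefore assume that
\[
q(a)=|M_0a|^2-|a|^2\not\equiv0\quad\text{for some }M_0\in G^0,
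\]
and derive a contradiction.

\step{2: pairs can slide along their own direction.}
Define the real analytic function $\lambda_a(M)=|Ma|^2$ on $G^0$. Call a pair $(x,y)$ \emph{movable} if $\lambda_{y-x}$ is not constant. This is the case whenever $q(y-x)\ne0$. If $\lambda_a$ is not constant and $z\in\Lambda$, then
\begin{equation}\label{movable}
\sum_{y\in\Lambda,\ \lambda_{y-z}=\lambda_a}(y-z)=0.
\end{equation}
Indeed, choose $M\in G^0$ outside countably many null sets, so that $|Ma|\notin\mathcal R$ and $\lambda_{y-z}(M)\ne\lambda_a(M)$ whenever these two functions differ. The image under $M$ of the summation set is then a shell of $M\Lambda$ with zero force.

Fix a movable pair $(x,y)$. Join two points of $\Lambda$ if their difference $b$ satisfies $\lambda_b=\lambda_a$, and let $\mathcal C$ be the connected component of the edge $\{x,y\}$. All its edges have the same length. By \eqref{movable}, each vertex is the mean of its neighbors.

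Since $\lambda_{Mb}(M')=\lambda_b(M'M)$, an element of $\Gamma_0$ that maps one edge of $\mathcal C$ to another preserves $\mathcal C$. By Step~1, the stabilizer of $\mathcal C$ has finitely many orbits on edges.

Let $W$ be the span of the edge vectors. The linear parts of the stabilizer permute this bounded spanning set, so they preserve an inner product on $W$. The stabilizer thus induces a discrete group of isometries of $x+W$. Let $E\subset x+W$ be the affine subspace given by Bieberbach's theorem. The distance to $E$ takes finitely many values on the vertices. Lemma~\ref{lem:max}, applied to the component normal to $E$, shows that all edges are parallel to $E$. Hence $E=x+W$, and there is a discrete group of translations $L_{xy}$ with
\begin{equation}\label{slide}
\{x,y\}+L_{xy}\subset\Lambda,\qquad y-x\in\Span L_{xy}.
\end{equation}
By Step~1, every movable pair of length at most $r_0$ is the image of one of finitely many movable pairs, under a map in $\Gamma_0$ with linear part in $U$. We may thus choose the groups so that, for all these pairs, every point of $\R(y-x)$ is within a constant $C(r_0)$ of $L_{xy}$.

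\step{3: additive functions grow polynomially.}
Call a pair \emph{short} if its length is at most $3\sigma$. Two points of $\Lambda$ at distance $r$ are joined by at most $1+r/\sigma$ short pairs, all within $\sigma$ of the segment between them.

Take $T\ge3\sigma$ from Lemma~\ref{lem:zariski} for degree four. Given a short pair $(y,y')$ with $|y|=t$ large, choose
\[
x\in\Lambda\cap B(y-100Ty/t,\,T)\quad\text{with}\quad q(y-x)\,q(y'-x)\ne0.
\]
The pairs $(x,y)$ and $(x,y')$ are movable and have length at most $102T$. For $s=t/(100T)$, both $y+s(x-y)$ and $y+s(x-y')$ belong to $B_{t/50}$. By Step~2, each of the two pairs has a translate in $\Lambda\cap B_{t/4}$.

Thus $y-y'$ is a sum of boundedly many differences of short pairs in $B_{t/2}$. Iterating, every $y\in\Lambda$ is a sum of at most $C(1+|y|)^\beta$ elements of a fixed finite subset of $\Lambda-\Lambda$, for some $C$ and $\beta$. So the group $Z$ generated by $\Lambda$ is finitely generated, and every homomorphism $\chi:Z\to\R$ grows polynomially on $\Lambda$.

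\step{4: additive functions are linear.}
Let $\psi(a)=q(a)^2e^{-|a|^2}$. The number $\psi(a/s)$ depends only on $\lambda_a$ and $s$, and it vanishes if $\lambda_a$ is constant. Applying $\chi$ to \eqref{movable} gives
\[
\sum_y\psi\Big(\frac{y-x}s\Big)(\chi(y)-\chi(x))=0.
\]
By Lemma~\ref{lem:liouville}, $\chi$ agrees on $\Lambda$ with a polynomial $f$.

For a movable pair, \eqref{slide} gives $f(z+a)-f(z)=\chi(a)$ for $z\in x+L_{xy}$, and hence for $z\in x+\R a$. So $f$ is affine on that line. It follows that $q(a)\nabla^2f(x)(a,a)=0$ for all $x\in\Lambda$ and $a\in\Lambda-x$. By Lemma~\ref{lem:zariski}, $f$ is affine.

Every $\chi$ is thus the restriction of a linear form, and $Z$ has rank at most $n$. Since $Z$ spans $\R^n$, it is a lattice. The linear parts of $\Gamma$ preserve $Z$, so $G$ is discrete. This contradicts $G^0\not\subset O(n)$.
\end{proof}

\section{Identifiability on Manifolds}

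We now answer Questions 1 and 2.

\begin{theorem}\label{thm:main}
Let $\M$ be a closed Riemannian manifold, and fix $m\ge0$ and $\sigma>0$. There are $T$ and $N_0$ such that every configuration $X$ with $N\ge N_0$ points, mesh ratio at most $\sigma$ and separation $h$ satisfies $Th\le\Inj$ and the following.
\begin{enumerate}
\item[(a)] If $\M$ is not flat, then $\rk_{Th}(X)>m$.
\item[(b)] If $\M$ is flat and $\rk_{Th}(X)\le m$, then the lift of $X$ to $\R^n$ is a union of at most $T$ cosets of a lattice.
\end{enumerate}
Consequently, let $0<R\le\Inj$, and let $X_k$ be configurations with bounded mesh ratio and $\#X_k\to\infty$. Then $\sup_k\rk_R(X_k)<\infty$ if and only if $\M$ is flat and the lift of each $X_k$ is a union of at most $q$ cosets of a lattice, with $q$ independent of $k$.
\end{theorem}

At the scale of the separation, a sequence of bounded rank converges to a crystal, by Theorem~\ref{thm:euclid}. The curvature disappears in this limit. We recover it from the first deviation of the sequence from periodicity.

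\subsection{Perturbations of a crystal}

We treat two situations together.
\begin{itemize}
\item[(E)] The sets $\Lambda_k\subset\R^n$ are $1$-separated and $\sigma$-dense, with $\rk_k(\Lambda_k)\le m$. Put $Q_k(x,y)=|x-y|^2$, $\eta_k=0$ and $S=0$.
\item[(C)] The configurations $X_k\subset\M$ have mesh ratio at most $\sigma$ and separation $h_k$, with $kh_k\to0$ and $\rk_{kh_k}(X_k)\le m$. At some $p\in\M$, the polynomial $S$ in \eqref{taylor} is nonzero. Put $\eta_k=h_k^2$ and
\begin{gather*}
\Lambda_k=\{x:|x|<\Inj/(4h_k),\ \exp_p(h_kx)\in X_k\},\\
Q_k(x,y)=h_k^{-2}d^2(\exp_ph_kx,\exp_ph_ky).
\end{gather*}
\end{itemize}
In both cases, $\Lambda_k$ converges to a Delone set $\Lambda$, and
\begin{equation}\label{Qk}
Q_k(x,y)=|x-y|^2+\eta_k\big(S(x,y)+o(1)\big)\quad\text{in }C^1_{\rm loc}.
\end{equation}

\begin{proposition}\label{prop:blowup}
Case \textup{(C)} cannot occur. In case \textup{(E)}, there are crystals $\Pi_k$ such that, for every $t$, we have $\Lambda_k\cap B_t=\Pi_k\cap B_t$ for almost all $k$. Each $\Pi_k$ is a union of a fixed number of cosets of a lattice $L_k$, and bases of the $L_k$ converge to a basis of $\R^n$.
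\end{proposition}

\begin{proof}
For $x\in\Lambda$, let $f_k(x)$ be a nearest point of $\Lambda_k$. For $0<\lambda<k$, define a field on $\Lambda$ by
\[
F_{k,\lambda}(x)=-\frac12\sum_{y\in\Lambda_k,\ Q_k(f_k(x),y)=\lambda}\nabla_1Q_k(f_k(x),y)\qquad(|x|\le k),
\]
and by zero for $|x|>k$. Since $w(x,y)=-\frac12\operatorname{grad}_xd^2(x,y)$, these fields are images of shell forces under a linear map independent of $\lambda$. They span a space $V_k$ of dimension at most $m$.

The pointwise limits of sequences taken from spaces of dimension at most $m$ form a space of dimension at most $m$, because a nonzero minor persists under approximation. Let $V$ be this limit space for the $V_k$. For $\varphi\in C_c(0,\infty)$,
\[
A_\Lambda\varphi=\lim_k\sum_\lambda\varphi(\sqrt\lambda)F_{k,\lambda}\in V.
\]
By Theorem~\ref{thm:euclid}, $\Lambda$ is periodic.

Consider the fields in $V$ that are invariant under some lattice of periods of $\Lambda$. They form a finite-dimensional space. Fix one lattice $L$ of periods of $\Lambda$ under which all of them are invariant.

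Let $P$ consist of representatives $x_1,\dots,x_q$ of $\Lambda/L$ and the points $x_1+\tau_j$, where $\tau_1,\dots,\tau_n$ is a basis of $L$. There is a unique map $f_k^0$ on $\Lambda$ that is the sum of a linear map and an $L$-periodic map and agrees with $f_k$ on $P$. It tends pointwise to the identity. Put $u_k=f_k-f_k^0$ and
\[
\ell_k(x,y)=Q_k(f_k(x),f_k(y)),\qquad \ell_k^0(x,y)=|f_k^0(y)-f_k^0(x)|^2.
\]
The function $\ell_k^0$ is invariant under translating a pair by $L$. By \eqref{Qk},
\begin{equation}\label{lengths}
\ell_k(x,y)-\ell^0_k(x,y)=(2a+o(1))\cdot(u_k(y)-u_k(x))+\eta_k(S(x,y)+o(1)).
\end{equation}

\step{1: one scale controls all deviations.}
We claim that, for some $t$, the quantity $\epsilon_k=\eta_k+\max_{\Lambda\cap B_t}|u_k|$ satisfies $u_k(y)=O(\epsilon_k)$ for every $y\in\Lambda$.

Otherwise, for each $t$ choose a violating point of least norm. We obtain points $y_i$ with $|y_i|$ strictly increasing to infinity such that $\delta_{k,i}=|u_k(y_i)|$ is positive for almost all $k$, and
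\[
\eta_k=o(\delta_{k,i}),\qquad u_k(x)=o(\delta_{k,i})\quad\text{for }|x|<|y_i|.
\]
In particular, $\delta_{k,i}=o(\delta_{k,i+1})$. Let $\nu_i=\lim_ku_k(y_i)/\delta_{k,i}$. By Lemma~\ref{lem:zariski}, there is $r_0$ such that for large $i$ we can choose $x_i'\in\Lambda$ with
\[
|x_i'|\le|y_i|-1,\qquad |y_i-x_i'|\le r_0,\qquad \nu_i\cdot(y_i-x_i')\ne0.
\]
Put $\lambda_{k,i}=\ell_k(x_i',y_i)$. By \eqref{lengths}, $|\lambda_{k,i}-\ell_k^0(x_i',y_i)|\asymp\delta_{k,i}$.

Pairs of length at most $r_0$ give only finitely many sequences $\ell_k^0$. For all sufficiently large $i$, no difference of two of these sequences has absolute value $\asymp\delta_{k,i}$. Fix such an $i$. If $|x|,|y|<|y_i|$, then $\ell_k(x,y)=\ell_k^0(x,y)+o(\delta_{k,i})$, and therefore $\ell_k(x,y)\ne\lambda_{k,i}$ for almost all $k$.

Consider the field
\[
\psi_i(x)=\lim_kF_{k,\lambda_{k,i}}(x)=\sum_{y:\ \ell_k(x,y)=\lambda_{k,i}\text{ for almost all }k}(y-x).
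\]
It belongs to $V$ and vanishes for $|x|<|y_i|-r_0$. At $x=x_i'$ the sum is nonempty. Each of its points has $|y|\ge|y_i|$, so
\[
2x_i'\cdot(y-x_i')=|y|^2-|x_i'|^2-|y-x_i'|^2\ge|y_i|-r_0^2>0
\]
for large $i$. Hence $\psi_i\ne0$. Nonzero fields that vanish on arbitrarily large balls about the origin cannot all lie in the finite-dimensional space $V$. This proves the claim.

If $\epsilon_k=0$ for almost all $k$, we are in case (E), and $\Pi_k=f_k^0(\Lambda)$ has the required properties. Assume from now on that $\epsilon_k>0$ for almost all $k$, and set
\[
v=\lim u_k/\epsilon_k,\qquad \kappa=\lim\eta_k/\epsilon_k.
\]
Then $v|_P=0$ and $(v,\kappa)\ne(0,0)$. We will contradict the latter statement. Define
\[
e(x,y)=2a\cdot(v(y)-v(x))+\kappa S(x,y),\qquad J(x,y)=v(y)-v(x)-\frac\kappa2\nabla_1S(x,y).
\]
By \eqref{Qk},
\begin{align}
\ell_k(x,y)&=\ell_k^0(x,y)+\epsilon_k(e(x,y)+o(1)),\label{exp1}\\
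-\tfrac12\nabla_1Q_k(f_k(x),f_k(y))&=f_k^0(y)-f_k^0(x)+\epsilon_k(J(x,y)+o(1)).\label{exp2}
\end{align}

\step{2: $v$ is an exponential polynomial.}
Put $J_r(x)=\sum_{|y-x|=r}J(x,y)$. Sum \eqref{exp2} over a shell of $\Lambda$. Since the set of distances in $\Lambda$ is discrete, this exhibits $J_r$ as a pointwise limit of fields in $V_k+\{L\text{-periodic fields}\}$. These spaces have dimension at most $m+nq$. Hence there are finitely many radii $s_j$ and coefficients $c'_j(r)$ such that $J_r=\sum_jc'_j(r)J_{s_j}$ for all $r$.

Put $\Delta_r\xi(x)=\sum_{|y-x|=r}(\xi(y)-\xi(x))$, and let
\[
\mathcal W=\Big\{\xi:\Lambda\to\R^n:\ \Delta_r\xi=\sum_jc'_j(r)\Delta_{s_j}\xi\text{ for all }r\Big\}.
\]
This space is invariant under translation by $L$. It is also finite dimensional. Indeed, suppose that a nonzero $\xi\in\mathcal W$ vanishes on a sufficiently large ball. Lemma~\ref{lem:nearest}(b) gives $x$ with a unique nearest point $y$ in the support of $\xi$, at a distance $r$ exceeding all $s_j$. Then $\xi(y)=\Delta_r\xi(x)=0$, a contradiction.

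Since $\nabla_1S$ has degree at most three, all fourth-order differences of $v$ along $L$ belong to $\mathcal W$. So the $L$-translates of $v$ span a finite-dimensional space. The simultaneous Jordan decomposition of the translations gives
\[
v(x+\tau)=\sum_\zeta\zeta(\tau)\,v_{x,\zeta}(\tau)\qquad(\tau\in L).
\]
Here $\zeta$ ranges over a fixed finite set of characters $L\to\mathbb C^*$, and the $v_{x,\zeta}$ are vector-valued polynomials.

Replace $L$ in this formula by a multiple $L'$ on which the characters generate a torsion-free group $Z$, and collect equal characters. Let $\mathcal P$ be the ring of functions on $L'$ generated by $Z$ and the complex polynomials. Distinct characters are linearly independent over the polynomials. Thus $\mathcal P$ is a Laurent polynomial ring over a polynomial ring, and so is an integral domain.

\step{3: the equations at generic pairs.}
Put $E_{xy}(\tau)=e(x+\tau,y+\tau)$, an element of $\mathcal P$. Write $(x,y)\sim(x',y')$ if
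\[
\ell_k(x+\tau,y+\tau)-\ell_k(x'+\tau,y'+\tau)=o(\epsilon_k)\quad\text{for every }\tau\in L'.
\]
This equivalence relation is preserved by translation by $L'$, and $(x,y)\sim(y,x)$. Equivalent pairs have equal length. By \eqref{exp1}, their functions $E$ differ by a constant.

Suppose that $E_{xy}$ is not constant, and let $r=|y-x|$. Form the graph whose edges are the pairs equivalent to $(x,y)$, and let $\mathcal C$ be the component containing $\{x,y\}$. Let $Y(z)$ be the set of neighbors of a vertex $z$. We claim that
\begin{equation}\label{generic}
\sum_{y'\in Y(z)}(y'-z)=0,\qquad
\sum_{y'\in Y(z)}J(z+\tau,y'+\tau)=-\beta(z)\quad(\tau\in L'),
\end{equation}
where the limit
\[
\beta(z)=\lim_k\epsilon_k^{-1}\sum_{y'\in Y(z)}(f_k^0(y')-f_k^0(z))
\]
is finite.

Evaluation at some set of at most $m$ points is injective on $V_k$. If $F_{k,\lambda}\ne0$, then $\lambda$ is the squared radius of a shell about one of the corresponding particles. By separation, the number of such $\lambda<r^2+1$ is bounded independently of $k$. Call them \emph{exceptional}, and list them as finitely many sequences $\lambda_k^j$. Consider the functions of $\tau\in L'$
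\[
\lim_k\frac{\ell_k(x+\tau,y+\tau)-\lambda_k^j}{\epsilon_k},\qquad
\lim_k\frac{\ell_k(x+\tau,y+\tau)-\ell_k(z+\tau,y''+\tau)}{\epsilon_k},
\]
where $|y''-z|=r$ and $y''\notin Y(z)$. By \eqref{exp1}, each is either infinite everywhere or an element of $\mathcal P$. Such an element is nonzero: in the first case because $E_{xy}$ is not constant, and in the second because the pairs are inequivalent. Let $\Xi\ne0$ be the product of these elements.

If $\Xi(\tau)\ne0$, then for almost all $k$ the set $f_k(Y(z)+\tau)$ is a union of whole $Q_k$-shells about $f_k(z+\tau)$ with nonexceptional radii. These shells exert zero force. Summing \eqref{exp2} proves \eqref{generic} for this $\tau$. Since $\mathcal P$ is a domain, \eqref{generic} holds for all $\tau\in L'$.

Let $L_{\mathcal C}\subset L'$ be the stabilizer of $\mathcal C$. A translation in $L'$ that takes one edge of $\mathcal C$ to another preserves $\mathcal C$. So $L_{\mathcal C}$ has finitely many orbits on edges and vertices. Apply Lemma~\ref{lem:max} to the projection onto $(\Span L_{\mathcal C})^\perp$, using the first identity in \eqref{generic}. It gives $y-x\in\Span L_{\mathcal C}$.

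For $\tau\in L_{\mathcal C}$, the pairs $(x,y)$ and $(x+\tau,y+\tau)$ are equivalent and have the same $\ell_k^0$. Hence $E_{xy}(\cdot+\tau)=E_{xy}$. We have proved the following for every pair, the constant case being trivial:
\begin{equation}\label{invariance}
E_{xy}\text{ is invariant under a subgroup of $L'$ whose span contains }y-x.
\end{equation}

\step{4: the form of $v$.}
Let $1\ne\zeta\in Z$. Since $\zeta$ has infinite order, a nonzero linear form $\omega$ vanishes on its kernel. Take $x\in\Lambda$ and $a\in L'$ with $\omega(a)\ne0$. By \eqref{invariance}, $E_{x,x+a}$ has a period outside $\ker\zeta$, so its $\zeta$-term vanishes. Therefore
\[
\omega(a)\,a\cdot\big(\zeta(a)v_{x,\zeta}(\tau+a)-v_{x,\zeta}(\tau)\big)=0\qquad(a,\tau\in L').
\]
Independence of characters in the variable $a$ gives $\omega(a)\,a\cdot v_{x,\zeta}(\tau)=0$. Hence $v_{x,\zeta}=0$.

So $v$ agrees with a real polynomial $v_i$ on each coset $\Lambda^i$ of $L'$ in $\Lambda$. Each $E_{xy}$ is now a polynomial, and \eqref{invariance} gives $\partial_aE_{xy}=0$. By \eqref{slideS}, this says that
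\[
a\cdot\big(Dv_j(y)-Dv_i(x)\big)a=0
\]
for $x\in\Lambda^i$ and $y\in\Lambda^j$. The identity extends to all $x,y\in\R^n$. Replacing $a$ by $sa$ yields $a\cdot Dv_j(x+sa)a=a\cdot Dv_i(x)a$ for all $s$.

Taking $s=0$ shows that $v_i-v_1$ has skew derivative. It is therefore of the form $K_i(x)=\Omega_ix+b_i$, with $\Omega_i$ skew and $K_1=0$. Taking $i=j=1$ and integrating in $s$ gives
\begin{equation}\label{H}
2a\cdot(v_1(y)-v_1(x))+\kappa S(x,y)=H(x,a):=2a\cdot Dv_1(x)a+\kappa S(x,a).
\end{equation}
Here $H$ is a quadratic form in $a$. For $x\in\Lambda^i$ and $y\in\Lambda^j$, it follows that
\begin{equation}\label{eform}
e(x,y)=H(x,a)+2a\cdot(K_j-K_i)(x).
\end{equation}
Differentiating \eqref{H} in $x$, with $y$ fixed, gives
\[
v_1(y)-v_1(x)-\tfrac\kappa2\nabla_1S(x,y)=-\tfrac12\nabla_xH+\tfrac12\nabla_aH-Dv_1(x)^\top a.
\]
By \eqref{eform}, $\nabla E_{xy}(\tau)=\nabla_xH(x+\tau,a)-2(\Omega_j-\Omega_i)a$. Combining these identities,
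\begin{equation}\label{Jform}
J(x+\tau,y+\tau)=-\tfrac12\nabla E_{xy}(\tau)+(K_j-K_i)(x+\tau)+\Theta_i(x+\tau)a.
\end{equation}
The matrix $\Theta_i$ is defined by $\Theta_i(x)a=\Omega_ia+\frac12\nabla_aH(x,a)-Dv_1(x)^\top a$, and does not depend on $a$ or $j$.

\step{5: the curvature term vanishes.}
Suppose that some $E=E_{xy}$ is not constant, and take its component $\mathcal C$ from Step~3. Write $K_z$, $\Omega_z$ and $b_z$ for the data of the coset containing $z$. All edges of $\mathcal C$ have the same gradient $\nabla E$. Thus \eqref{generic} and \eqref{Jform} give, at each vertex,
\begin{equation}\label{vertex}
\frac{\#Y(z)}2\nabla E(\tau)=\sum_{y'\in Y(z)}(K_{y'}-K_z)(z+\tau)+\beta(z).
\end{equation}
This polynomial identity holds for all $\tau\in\R^n$. Its derivative equates a symmetric matrix with a skew one, so $\sum_{y'\in Y(z)}(\Omega_{y'}-\Omega_z)=0$. By Lemma~\ref{lem:max}, $\Omega$ is constant on $\mathcal C$.

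The right side of \eqref{vertex} is now $\sum_{y'}(b_{y'}-b_z)+\beta(z)$. Sum over representatives of the vertices modulo $L_{\mathcal C}$. Each oriented edge occurs together with its reverse, so the $b$-terms cancel, and so do the $\beta$-terms. Hence $\nabla E=0$, a contradiction.

Every $E_{xy}$ is therefore constant. Equation \eqref{eform} with $i=j$ shows that $H$ does not depend on $x$. With $i=1$, it then shows that every $\Omega_j$ vanishes.

Choose any orthonormal coordinates and write $H(x,a)=\sum H_{\alpha\beta}(x)a_\alpha a_\beta$, with $H_{\alpha\beta}$ symmetric. When $n\ge2$, consider the classical Saint-Venant expression
\[
\partial_2^2H_{11}+\partial_1^2H_{22}-2\partial_1\partial_2H_{12}.
\]
It is zero because $H$ is constant in $x$. The part $2a\cdot Dv_1(x)a$ of $H$ contributes zero identically. By \eqref{taylor}, the part $\kappa S(x,a)$ contributes $-2\kappa$ times the sectional curvature of the first coordinate plane. Thus $\kappa S=0$.

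In case (C) this forces $\kappa=0$, and in case (E) we have $\kappa=0$ by definition. Now $v_1$ has constant symmetric derivative, so it is affine. Hence $v$ is the sum of a linear map and an $L'$-periodic map.

\step{6: $v=0$.}
Since $e$ is $L'$-invariant, two pairs are equivalent exactly when their values of $\ell_k$ differ by $o(\epsilon_k)$. The equivalence classes are $L'$-invariant, and there are finitely many of each length $r$.

For such a class $\mathcal K$, let $\ell_k^{\mathcal K}$ be the value of $\ell_k$ on a fixed representative. For small fixed $\theta>0$,
\[
\psi_{\mathcal K}(x):=\sum_{y:\,(x,y)\in\mathcal K}(y-x)=\lim_k\sum_{|\lambda-\ell_k^{\mathcal K}|<\theta\epsilon_k}F_{k,\lambda}(x).
\]
This field belongs to $V$ and is $L'$-periodic. By the choice of $L$, it is $L$-periodic. Consequently, so is
\[
\sum_{|y-x|=r}e(x,y)\,a=\lim_k\epsilon_k^{-1}\Big(\sum_{\mathcal K}\ell_k^{\mathcal K}\psi_{\mathcal K}(x)-\sum_{|y-x|=r}\ell_k^0(x,y)\,a\Big),
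\]
where $\mathcal K$ ranges over the classes of length $r$.

For $\tau\in L$, the $L'$-periodic field $\xi=v(\cdot+\tau)-v$ therefore satisfies
\[
\sum_{|y-x|=r}\big(a\cdot(\xi(y)-\xi(x))\big)\,a=0.
\]
Take the inner product with $\xi(x)$, sum over $\Lambda/L'$, and pair opposite edges. The result is $\sum\big(a\cdot(\xi(y)-\xi(x))\big)^2=0$. So $a\cdot(\xi(y)-\xi(x))=0$ for every pair. Varying $y$ in its $L'$-coset shows that $\xi$ is constant.

For $\tau=\tau_j$, this constant is zero because $v|_P=0$. Hence $v$ is $L$-periodic, and $v|_P=0$ gives $v=0$. This contradicts $(v,\kappa)\ne(0,0)$.
\end{proof}

\subsection{The flat and curved cases}

Proposition~\ref{prop:blowup} makes Theorem~\ref{thm:euclid} uniform, and allows kernels of a fixed finite range.

\begin{theorem}\label{thm:local}
For all $n,\sigma,m$ there is $T$ such that every $1$-separated, $\sigma$-dense set $\Lambda\subset\R^n$ with $\rk_T(\Lambda)\le m$ is a union of at most $T$ cosets of a lattice.
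\end{theorem}

\begin{proof}
Suppose that two crystals $\Pi,\Pi'$ have lattices of periods that are $T_0$-dense and generated by vectors of length at most $T_0$. If they agree on a ball of radius $3T_0$, they are equal. Indeed, for a generating period $\tau$ of $\Pi'$, the sets $\Pi$ and $\Pi+\tau$ agree on a ball of radius $T_0$, and hence everywhere. So $\Pi$ has all those periods, and $\Pi=\Pi'$.

Suppose that $\Lambda_k$ is a counterexample for $T=k$, and let $\Pi_k$ be given by Proposition~\ref{prop:blowup}. Then $\Lambda_k\ne\Pi_k$ for almost all $k$. A point $y_k$ of their symmetric difference nearest to the origin satisfies $|y_k|\to\infty$.

Apply the proposition again, to $\Lambda_k-y_k$, obtaining $\Pi_k'$. One constant $T_0$ serves for $\Pi_k$ and $\Pi_k'$ for almost all $k$. The crystals $\Pi_k-y_k$ and $\Pi_k'$ both agree with $\Lambda_k-y_k$ on $B(-4T_0y_k/|y_k|,3T_0)$, so they coincide. Hence $\Pi_k-y_k$ and $\Lambda_k-y_k$ agree at the origin. This contradicts the choice of $y_k$.
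\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By compactness of $\M$, the separation tends to zero uniformly as $N\to\infty$. If (a) fails, then for every $k$ there is a configuration with mesh ratio at most $\sigma$, separation $h_k<k^{-2}$ and $\rk_{kh_k}\le m$. This is case (C), which is impossible.

If $\M$ is flat, the shell forces below the injectivity radius lift to those of the lifted configuration, so the ranks agree. For small $h$, the lift is $h$-separated and $\sigma h$-dense. Rescaling and applying Theorem~\ref{thm:local} gives (b).

The last assertion follows from (a), (b) and \eqref{easy}. The finitely many configurations with too few points cause no difficulty, since on a closed flat manifold every lift is periodic.
\end{proof}

\subsection{Generalization to arbitrary distributions}

Fix $0<R\le\Inj$ and a bounded sequence $(\psi_j)$ with dense span in $C_0(0,R)$. Given independent standard Gaussian variables $\gamma_{ij}$, put
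\[
\varphi_i=\sum_j2^{-j}\gamma_{ij}\psi_j,\qquad \mathcal H=\Span\{\varphi_1,\dots,\varphi_m\}.
\]

\begin{corollary}\label{cor:generic}
Suppose that $\M$ is not flat. For all $m$ and $\sigma$ there is $N_0$ with the following property. Let $N\ge N_0$, and let $\mu$ be any Borel probability measure on $\M^N$ concentrated on configurations of mesh ratio at most $\sigma$. Then, almost surely in the $\gamma_{ij}$, the space $\mathcal H$ has dimension $m$ and $A_X$ is injective on $\mathcal H$ for $\mu$-almost every $X$.
\end{corollary}

\begin{proof}
Choose $N_0$ so that $\rk_R(X)\ge m$ for all these configurations. For fixed $X$, the vectors $A_X\varphi_i$ are independent, nondegenerate Gaussian vectors in the range of $A_X$. They are almost surely linearly independent. Apply Fubini's theorem.
\end{proof}

In particular, $\varphi\mapsto\|A_X\varphi\|_{L^2(\mu)}$ is a norm on $\mathcal H$. So a coercivity inequality of the type considered in \cite{MMQZ21,TTZ23} holds there with some positive constant, which may depend on $N$, $\mu$ and $\mathcal H$.

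\section{Examples where the conclusions would fail}\label{sec:examples}

\paragraph{Flat manifolds.}
Every closed flat manifold $\R^n/\Gamma$ carries quasi-uniform configurations of rank zero with $N\to\infty$. Let $L\subset\Gamma$ be the translation lattice, let $\gamma_1,\dots,\gamma_q$ represent $\Gamma/L$, and put $c=q^{-1}\sum_i\gamma_i(0)$. Then $\gamma(c)-c\in q^{-1}L$ for all $\gamma\in\Gamma$. So $c+(kq)^{-1}L$ is $\Gamma$-invariant for every positive integer $k$. It is symmetric about each of its points, so all its shell forces vanish. Its images in $\R^n/\Gamma$ are the required configurations. Thus the flat manifolds are exactly the answer to Question~2.

\paragraph{Unbounded mesh ratio.}
On $\mathbb S^n$ with $n\ge2$, a set of $N$ equally spaced points on a great circle has rank zero for every $N$. The bound on the mesh ratio therefore cannot be omitted from Theorem~\ref{thm:main}.

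Density cannot be omitted from Theorem~\ref{thm:euclid} either. The separated set $\{(\cos j,\sin j,j):j\in\mathbb Z\}$ affinely spans $\R^3$ and has no nonzero period. Its rank is at most three, because a group of isometries acts transitively on it.

\paragraph{Slow growth of the rank.}
On a torus of revolution in $\R^3$, take the $k\times k$ grid with equal steps in the two angles. These configurations have bounded mesh ratio. Rotational symmetry gives $\rk_R\le2k=2\sqrt N$. So the rank in Theorem~\ref{thm:main}(a) need not be comparable to the number $nN$ of observed velocity components.

\section{Conclusion}

Among quasi-uniform configurations on closed manifolds, a bounded number of identifiable parameters is a phenomenon of flat geometry and exact periodicity. Curvature at a single point excludes it for large $N$, even for kernels whose range is a sufficiently large constant multiple of the particle spacing. In Euclidean space, every nonperiodic Delone set, including a quasicrystal or a crystal with one defect, identifies hypothesis spaces of arbitrarily large dimension.

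Our arguments use compactness and exact data. They do not estimate $N_0$, the growth of the rank, or the nonzero singular values of $A_X$. Such estimates would be needed to treat noisy snapshots, and we leave them open.

\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:max}]
At a vertex where $|f|$ is maximal, strict convexity of $|\cdot|^2$ forces all neighbors to have the same value of $f$. Connectedness finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:zariski}]
Rescale $B(z,T)$ to the unit ball. Polynomials of degree at most $j$ with supremum norm one on that ball have a common Lipschitz constant. Every point of the ball is within $O(1/T)$ of the rescaled set $\Lambda\cap B(z,T)$. So no such polynomial vanishes on this set when $T$ is large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:liouville}]
Put
\[
U_s(z)=\frac{\sum_y\psi((y-z)/s)f(y)}{\sum_y\psi((y-z)/s)}.
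\]
For large $s$, the denominator is at least $cs^n$. Hence $U_s(x)\to f(x)$ on $\Lambda$, and the derivatives of $U_s$ of order $j$ are $O(s^{\beta-j})$ on $B_s$. Take $j=\lfloor\beta\rfloor+1$. On each finite subset of $\Lambda$, the function $f$ is then a limit of polynomials of degree at most $\beta$, and so agrees with one. By Lemma~\ref{lem:zariski}, this polynomial is the same for all sufficiently large finite subsets.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nearest}]
Let $\mathcal X$ be the hull, and let $\pi_E$ denote orthogonal projection onto a linear subspace $E$. Call a subset of $E$ \emph{admissible} if each of its finite subsets can be translated within $E$ to lie arbitrarily close to $\pi_E\Lambda$. By minimality, $\Lambda$ can be replaced here by any member of $\mathcal X$. Admissibility is preserved by translations, by taking subsets, closures and limits, and by projection onto a smaller subspace.

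A \emph{tie} in $E$ is a pair $(D,\Lambda')$ with the following properties: $\Lambda'\in\mathcal X$; the set $D\subset E$ is nonempty and $1$-separated; $D\cup\pi_E\Lambda'$ is admissible; and every point of $\pi_E\Lambda'$ has at least two nearest points in $D$.

\step{1: lowering the dimension.}
Let $\nu\in E$ be a unit vector, and let $D\subset E\cap\{y\cdot\nu\le0\}$ be $1$-separated with $0\in D$. Suppose that $D\cup\pi_E\Lambda'$ is admissible. Suppose also that, for every $C$, all points of $\pi_E\Lambda'$ within $C$ of $\R\nu$ and with sufficiently large $\nu$-component have at least two nearest points in $D$. We construct a tie in $E'=E\cap\nu^\perp$.

Put $D'=D\cap E'$ and $\Lambda''=\lim(\Lambda'-k\nu)$. The set $D'\cup\pi_{E'}\Lambda''$ is admissible, since $\pi_{E'}\Lambda''$ lies in the closure of $\pi_{E'}\Lambda'$.

For $x\in\Lambda''$, choose $x_k\in\Lambda'$ with $x_k-k\nu\to x$. Write $\pi_Ex_k=z_k+t_k\nu$ with $z_k\in E'$. Then $z_k\to\pi_{E'}x$ and $t_k\to\infty$. Comparing with $0\in D$, any nearest point $y\in D$ to $\pi_Ex_k$ satisfies
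\[
|z_k-y|^2-2t_k\,y\cdot\nu\le|z_k|^2.
\]
Thus $y$ stays bounded and $y\cdot\nu\to0$. As $D$ is locally finite, $y\in D'$ for almost all $k$. Therefore $z_k$ has at least two nearest points in $D'$, and so does its limit. Hence $(D',\Lambda'')$ is a tie.

\step{2: there are no ties.}
Suppose that $(D,\Lambda')$ is a tie with $\dim E$ minimal. If points $z_k\in E$ satisfy $\dist(z_k,D)\to\infty$, translate a nearest point of $D$ to the origin, together with $\Lambda'$, and pass to the limit. Separation preserves the property of having two nearest points. We obtain a tie whose first set contains the origin and lies in a half-space bounded by a hyperplane through it. Step~1 contradicts minimality. So, for some $T$, every open ball of radius $T$ in $E$ meets $D$.

Every point of $\pi_E\Lambda'$ is at distance at least $1/2$ from $D$, since it has two nearest points in a $1$-separated set. Consider the admissible sets that lie in an open ball of radius $T$ and have mutual distances greater than $1/4$. Choose one of maximal cardinality. After a translation and a small perturbation, we may assume that it lies in $\pi_E\Lambda'$. Adding a point of $D$ from the same ball gives a larger such set, a contradiction.

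\step{3: conclusion.}
Suppose first that $0\in D$ in (a). Apply Steps 1 and 2 with $E=\R^n$. They show that there are points $x\in\Lambda$, within a bounded distance of $\R\nu$ and with $x\cdot\nu\to\infty$, that have a unique nearest point in $D$. These points satisfy $\dist(x,D)\le|x|\le x\cdot\nu+O(1)$.

For general $D$, choose $y_k\in D$ with $y_k\cdot\nu\to\sup_{y\in D}y\cdot\nu$. Apply the preceding case to the limit of $(D-y_k,\Lambda-y_k)$. Having a unique nearest point persists under approximation by uniformly separated sets, and $y_k\cdot\nu$ is bounded. This proves (a).

If (b) fails, choose counterexamples $D_k\subset\Lambda\setminus B_k$, and let $y_k$ be a point of $D_k$ nearest to the origin. The limit of $D_k-y_k$ contains the origin and lies in $\{y\cdot\nu\le0\}$, where $\nu=-\lim y_k/|y_k|$. Part (a) gives a point of $\lim(\Lambda-y_k)$, at distance greater than $r_*$ from this set, with a unique nearest point in it. Its approximants contradict the choice of $D_k$.
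\end{proof}

\end{document}
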